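\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wn}[1]{\lVert #1\rVert_{\mathrm{A}}}

\title{Regular Fourier Features for Harmonizable Gaussian Processes\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier features make a Gaussian process tractable by replacing its kernel with a positive semi-definite kernel built from finitely many frequencies. For harmonizable processes, Jawaid, Karatas, and Seewig proved that a regular frequency grid gives a consistent approximation when the input is one-dimensional and the spectral density is continuous. We remove both assumptions and determine, up to a constant power, how many frequencies are needed. Interpolated spectral weights make the discretization error decay geometrically at fixed grid spacing, for every spectral measure. Subsampling the grid by random walks attains uniform error $\eps$ in dimension $d$ with $\exp(\mathcal{O}(\eps^{-1/2}))\,d\log(dB)$ frequencies, where $B$ is the product of the cutoff frequency and the radius of the domain. We prove that the better of the two constructions is optimal, up to an absolute constant factor in the logarithm of the number of frequencies, jointly in $\eps$, $d$, and $B$. The lower bound allows arbitrary frequencies and weights. In particular, the best dimension-free rate with $M$ frequencies is $1/\log^2M$, whereas indefinite approximations converge at the Monte Carlo rate.
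\end{abstract}

\section{Introduction}\label{sec:intro}
Exact computations with a Gaussian process (GP) have a cost that is cubic in the number of locations. Fourier features reduce this cost by expanding the process in $M$ complex exponentials. For a stationary kernel, the random features of \citet{rahimi.2007} are positive semi-definite, and a number of frequencies nearly linear in the input dimension suffices for a given uniform error.

Harmonizable processes are a nonstationary class that retains a spectral representation. Their spectral weights are correlated across frequencies, and direct Monte Carlo sampling loses positive semi-definiteness. \citet{jawaid.2026} keep this property by evaluating the spectral density on a regular grid. Their main theorem bounds the error through the modulus of continuity of the density and gives consistency in an iterated limit. It covers one-dimensional inputs. The authors identify the exponential size of the grid in higher dimensions as the main obstacle and leave it open.

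We show how far this obstacle can be overcome. At any fixed accuracy, the exponential dependence on the dimension $d$ can be removed for all harmonizable kernels. At accuracy $d^{-2}$, no positive semi-definite Fourier-feature method can remove it.

Our contributions are:
\begin{itemize}
\item We prove an error bound for every harmonizable kernel on $\R^d$. It involves no density or modulus of continuity, has arbitrarily high order in the grid spacing, and implies the bound of \citet{jawaid.2026} (Theorem~\ref{thm:error}(i)).
\item We construct positive semi-definite features whose number of frequencies is nearly linear in $d$ at fixed accuracy (Theorem~\ref{thm:error}(ii)).
\item We prove a matching lower bound for all positive semi-definite Fourier features. It holds even for real kernels with smooth, compactly supported spectral densities (Theorem~\ref{thm:count}).
\end{itemize}

\section{Background}\label{sec:background}
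A kernel on $\R^d$ is harmonizable \citep{loeve.1978} if
\begin{align}\label{eq:kernel}
k(x,x')=\iint \exp\bigl(\ii(\omega\cdot x-\omega'\cdot x')\bigr)\,\mu(\dd\omega,\dd\omega'),
\end{align}
where $\mu$ is a complex measure of total variation $c\coloneqq|\mu|(\R^{2d})<\infty$ and every matrix $[\mu(E_i\times E_j)]_{ij}$ formed from Borel sets is positive semi-definite. Equivalently, by approximation with simple functions, $\iint f(\omega)\overline{f(\omega')}\,\dd\mu\ge0$ for every bounded Borel function $f$. A density of $\mu$, if there is one, is denoted by $s(\omega,\omega')$. Nonzero stationary kernels have none, since their measures live on the diagonal.

A \emph{Fourier-feature kernel with $M$ frequencies} is
\begin{align}\label{eq:features}
\hat k(x,x')=\bs\alpha(x)\bs C\bs C^\dag\bs\alpha(x')^\dag,\qquad
\bs\alpha(x)=\bigl(\ee^{\ii\xi_1\cdot x},\ldots,\ee^{\ii\xi_M\cdot x}\bigr),
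\end{align}
with arbitrary $\xi_1,\ldots,\xi_M\in\R^d$ and an arbitrary complex matrix $\bs C$, which can always be taken to be $M\times M$. We work on $\mathcal X=[-R,R]^d$ and write $\lVert k\rVert_{\mathcal X}=\sup_{x,x'\in\mathcal X}|k(x,x')|$. For a cutoff frequency $\Omega$, we put
\begin{align*}
B=\Omega R,\qquad \mathcal I=[-\Omega,\Omega)^{2d},\qquad \tau=|\mu|(\R^{2d}\setminus\mathcal I).
\end{align*}
All constants implied by $\mathcal O$, $\lesssim$, $\gtrsim$, and $\asymp$ are absolute.

\begin{table}[!htbp]
\centering
\caption{Number of frequencies sufficient for uniform error $\eps$ when $c\le1$, $\tau=0$, and $B\ge2$. PSD stands for positive semi-definite. Theorem~\ref{thm:count} shows that the minimum of the last two rows is optimal up to a constant power.}
\label{tab:comparison}
\small
\begin{tabular}{@{}llccl@{}}
\toprule
Method & Spectral measure & Inputs & PSD & Frequencies\\
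\midrule
\citet{rahimi.2007} & diagonal & any $d$ & yes & $\mathcal O(\eps^{-2}d\log(dB/\eps))$\\
Monte Carlo over pairs & arbitrary & any $d$ & no & $\mathcal O(\eps^{-2}d\log(dB/\eps))$\\
\citet{ton.2018} & nonnegative & any $d$ & yes & not consistent\\
\citet{jawaid.2026} & continuous density & $d=1$ & yes & depends on the density\\
Interpolated weights & arbitrary & any $d$ & yes & $\bigl(\mathcal O(B+d^{-1}\log(1/\eps))\bigr)^d$\\
Random-walk features & arbitrary & any $d$ & yes & $\exp(\mathcal O(\eps^{-1/2}))\,d\log(dB)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Random and Regular Fourier Features}
One can draw pairs $(\omega,\omega')$ from $|\mu|/c$ and average the integrand of~\eqref{eq:kernel}, weighted by $c$ times the phase of $\mu$. The concentration argument of \citet{rahimi.2007} applies to this estimator, as it does to other complex measures \citep{he.2022}, but the result is in general not a covariance. The symmetrized features of \citet{samo.2015} and \citet{ton.2018} have the form~\eqref{eq:features}. They converge to the wrong kernel unless $k$ is stationary \citep[App.~A]{jawaid.2026}.

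For $d=1$ and continuous $s$, \citet{jawaid.2026} take a grid of spacing $\Delta\omega$ and set $[\bs C\bs C^\dag]_{ij}=s(\omega_i,\omega_j)\Delta\omega^2$. Their Theorem~2 states that
\begin{align}\label{eq:source}
|\hat k(x,x')-k(x,x')|\le4\Omega^2\rho(\sqrt2\,\Delta\omega)+(|x|+|x'|)\Delta\omega\,c+\tau,
\end{align}
where $\rho$ is the modulus of continuity of $s$ on the closure of $\mathcal I$. Table~\ref{tab:comparison} compares these methods with ours.

\subsection{Related Work}
\citet{barnett.2023} bound the error of equispaced grids in any dimension for the stationary Mat\'ern and squared-exponential kernels. \citet{kielstra.2024} use Fourier discretizations for particular nonstationary families. Our interpolated weights apply the gridding idea behind nonuniform fast Fourier transforms \citep{press.1989,dutt.1993} to both arguments of $\mu$.

Our random-walk features combine three earlier ideas. The marginal of $|\mu|$ dominates a harmonizable kernel by a stationary one \citep{abreu.1970}. Random walks estimate a square root of a matrix power series, as in the graph features of \citet{reid.2023}. Approximate square roots give sparse Fourier sums of squares on finite groups \citep{yang.2022}; the exact version of that problem was studied by \citet{fawzi.2015}.

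Our lower bound starts from the knapsack polynomial of \citet{grigoriev.2001}, whose uniform approximation by sums of squares requires linear degree \citep{lee.2016}. We pass from degree to size with the selector gadget of \citet{krause.1997}. Degree bounds have also been lifted to lower bounds on positive semidefinite rank \citep{lee.2015}, recently to exponential ones \citep{kothari.2026}. We do not use those theorems. Our direct argument for exponential sums on a bounded domain rests on the standard bound of a factorization norm by the square root of the rank \citep[cf.][]{linial.2007} and on a Zak transform. We are not aware of an earlier dimension-free rate, or a corresponding lower bound, for positive semi-definite Fourier features of general harmonizable kernels.

\section{Multidimensional Regular Fourier Features}\label{sec:method}
Let $\Omega=m\Delta\omega$ with $m$ a positive integer. The grid nodes are $\omega_j=j\Delta\omega$ for $j\in\Z^d$. The cells $E_j=\omega_j+[0,\Delta\omega)^d$ with $j\in\mathcal J=\{-m,\ldots,m-1\}^d$ partition $[-\Omega,\Omega)^d$.

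\subsection{Low-Rank Kernel Approximation}

\paragraph{Interpolated Weights}
Fix an order $p\ge1$. For $\omega=(j+\theta)\Delta\omega\in E_j$, truncating the binomial series of $\ee^{\ii\omega\cdot x}$ at total degree $|\beta|=\sum_l\beta_l<p$ gives
\begin{align}\label{eq:newton}
e_p(\omega,x)=\ee^{\ii\omega_j\cdot x}\sum_{\beta\in\mathbb N_0^d,\ |\beta|<p}\ \prod_{l=1}^d\binom{\theta_l}{\beta_l}\bigl(\ee^{\ii\Delta\omega x_l}-1\bigr)^{\beta_l}
=\sum_i a_i(\omega)\,\ee^{\ii\omega_i\cdot x}.
\end{align}
The second form is obtained by expanding the powers, and it defines bounded real weights $a_i(\omega)$. We set
\begin{align}\label{eq:kp}
[\bs S_p]_{ij}=\iint_{\mathcal I}a_i(\omega)a_j(\omega')\,\dd\mu,\qquad
\hat k_p(x,x')=\sum_{i,j}[\bs S_p]_{ij}\,\ee^{\ii(\omega_i\cdot x-\omega_j\cdot x')}.
\end{align}
The matrix $\bs S_p$ is positive semi-definite because $\mu$ is, so $\hat k_p$ has the form~\eqref{eq:features}. After a shift by $(m,\ldots,m)$, every index that occurs lies in $\mathbb N_0^d$ and has coordinate sum at most $(2m-1)d+p-1$. The number of frequencies is therefore at most
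\begin{align}\label{eq:nodes}
\binom{2md+p-1}{d}\le\bigl(\ee\,(2m+p/d)\bigr)^d.
\end{align}
For $p=1$, the entries are the cell masses $S_{ij}\coloneqq[\bs S_1]_{ij}=\mu(E_i\times E_j)$.

\paragraph{Random-Walk Features}
To use only a few nodes, we regard $\bs S_1$ as a weighted graph. Put $\nu_j=\sum_i|S_{ij}|$ and $c_0=\sum_j\nu_j\le c$, and discard the nodes with $\nu_j=0$. If no node remains, the approximation is zero. Fix a complex polynomial $q(t)=\sum_{n=0}^\ell q_nt^n$ and let $A=\sum_n|q_n|$.

A walk from $j_0$ first draws its length $n$ with probability $|q_n|/A$. It then visits $j_1,\ldots,j_n$, moving from $j$ to $i$ with probability $|S_{ij}|/\nu_j$. It returns the single harmonic
\begin{align}\label{eq:walk}
Y(x)=A\operatorname{sgn}\bigl(q_nS_{j_nj_{n-1}}\cdots S_{j_1j_0}\bigr)\,\ee^{\ii\omega_{j_n}\cdot x},\qquad\operatorname{sgn}z=z/|z|.
\end{align}
To form one feature $\varphi$, draw $j_0$ with probability $\nu_{j_0}/c_0$ and average the outputs of $b$ independent walks from this common starting node. From $r$ independent features we obtain
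\begin{align}\label{eq:krw}
\hat k_{\mathrm{rw}}(x,x')=\frac{c_0}{r}\sum_{a=1}^r\varphi_a(x)\overline{\varphi_a(x')}.
\end{align}
Every realization has the form~\eqref{eq:features}, with rank at most $r$ and at most $rb$ frequencies, all on the grid.

\paragraph{Real-Valued Processes}
If $k$ is real, either approximation can be replaced by its real part. This preserves the form~\eqref{eq:features}, at most doubles the number of frequencies, and does not increase the error.

\paragraph{Assumptions and Limitations}
Both constructions use integrals against $\mu$ in place of point values of $s$. Point values on a fixed grid cannot give a bound in terms of $c$ and $\tau$ alone. Indeed, let $s(\omega,\omega')=f(\omega)f(\omega')$, where $f$ is a smooth probability density supported inside one cell. Then $s$ vanishes on the grid, although $k(0,0)=c=1$.

The walks do not store or factorize $\bs S_1$, but they need samples from the stated probabilities and the phases of the visited entries. We count frequencies and make no claim about the cost of these operations. The constants for the walks are large and have not been optimized.

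\subsection{Approximation Error}
The walks require a polynomial for which $|q(t)|^2$ is close to $t$. The lemma supplies one, and the theorem bounds the error of both constructions. The proofs are in Appendix~\ref{app:error}.

\begin{lemma}\label{lem:poly}
For every integer $\ell\ge1$, there is a complex polynomial $q$ of degree $\ell$ such that $A\le12^\ell$ and $\bigl||q(t)|^2-t\bigr|\le1/(8\ell^2)$ for $0\le t\le1$.
\end{lemma}

\begin{theorem}\label{thm:error}
Let $k$ be any harmonizable kernel on $\R^d$.
\begin{enumerate}
\item[(i)] \emph{Error bound on the grid.} If $R\Delta\omega<1$ and $\gamma=(2^d-1)(R\Delta\omega)^p$, then
\begin{align*}
\lVert\hat k_p-k\rVert_{\mathcal X}\le\underbrace{(2\gamma+\gamma^2)\,c}_{\mathrm{discretization}}+\underbrace{\tau}_{\mathrm{truncation}}.
\end{align*}
For $p=1$, any spacing, and all $x,x'\in\R^d$, we also have
\begin{align}\label{eq:order1}
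|\hat k_1(x,x')-k(x,x')|\le(\lVert x\rVert_1+\lVert x'\rVert_1)\Delta\omega\,c+\tau.
\end{align}
\item[(ii)] \emph{Error bound after subsampling.} Let $q$ be as in Lemma~\ref{lem:poly}, let $0<\delta<1$, and put $\Lambda=2d\log(1+4dB\sqrt r)+\log(4/\delta)$. With probability at least $1-\delta$,
\begin{align*}
\lVert\hat k_{\mathrm{rw}}-k\rVert_{\mathcal X}\le
\underbrace{\biggl(\frac1{8\ell^2}+\frac{144^\ell}{b}+3\cdot144^\ell\sqrt{\frac\Lambda r}\biggr)c}_{\mathrm{subsampling}}
+2dR\Delta\omega\,c+\tau.
\end{align*}
\item[(iii)] \emph{Uniform consistency.} At any fixed spacing $\Delta\omega<1/R$, we have $\lVert\hat k_p-k\rVert_{\mathcal X}\to0$ as $m,p\to\infty$ in any manner.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the Riemann sum}
For $d=1$ and continuous $s$, replacing each cell mass by $s(\omega_i,\omega_j)\Delta\omega^2$ changes $\hat k_1$ by at most $4\Omega^2\rho(\sqrt2\Delta\omega)$. Thus~\eqref{eq:order1} implies~\eqref{eq:source}. With $p-1$ additional nodes, part~(i) replaces both discretization terms of~\eqref{eq:source} by at most $3(R\Delta\omega)^pc$. In part~(ii), the subsampling term does not depend on $\Delta\omega$, so refining the grid costs no frequencies.

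\subsection{Optimal Number of Frequencies}
Let $\mathcal K$ be the class of harmonizable kernels on $\R^d$ with $c\le1$ and $\tau=0$. Let $M^*=M^*(\eps,d,B)$ be the least $M$ such that every $k\in\mathcal K$ has an approximation~\eqref{eq:features} with $\lVert\hat k-k\rVert_{\mathcal X}\le\eps$. The frequencies may depend on $k$ and need not lie on a grid or below the cutoff, and the size of $\bs C$ is unrestricted. By rescaling, $M^*$ depends on $\Omega$ and $R$ only through $B$. Our main result is proved in Appendices~\ref{app:sos} and~\ref{app:count}.

\begin{theorem}\label{thm:count}
There are absolute constants $B_0,\eps_0>0$ such that, for all $d\ge1$, $B\ge B_0$, and $0<\eps\le\eps_0$,
\begin{align}\label{eq:main}
\log M^*\asymp\min\biggl\{\frac1{\sqrt\eps}+\log(d\log B),\ \ d\log\Bigl(B+\frac{\log(1/\eps)}d\Bigr)\biggr\}.
\end{align}
The upper bound is attained on a regular grid by $\hat k_{\mathrm{rw}}$ or $\hat k_p$, and in particular $M^*\le\exp(\mathcal O(\eps^{-1/2}))\,d\log(dB)$. The lower bound remains valid when $\mathcal K$ is restricted to real kernels with infinitely differentiable, compactly supported spectral densities.
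\end{theorem}

\paragraph{The cost of positive semi-definiteness}
Put $H=d\log B$. By~\eqref{eq:main}, there is an absolute constant $C_0$ such that the best worst-case error with $M$ frequencies is
\begin{align*}
\asymp\frac1{\log^2M}\qquad\text{whenever}\qquad H^{C_0}\le M\le B^{d/C_0}.
\end{align*}
For $\eps\le H^{-2}$, the full grid is optimal up to a constant power. For example, with $B=B_0$, large $d$, and $\eps=d^{-2}$, an indefinite approximation needs only $\mathcal O(d^5\log d)$ frequencies, whereas a positive semi-definite one needs exponentially many. The gap also occurs for $d=1$. At $\eps=1/\log^2B$, the two counts are a power of $\log B$ and a power of $B$, respectively.

\section{Conclusion}
Regular Fourier features extend to every harmonizable kernel in every dimension, with geometric decay of the discretization error at fixed spacing. Random walks on the grid make the number of frequencies nearly linear in the dimension, at the price of a factor $\exp(\mathcal O(\eps^{-1/2}))$. Theorem~\ref{thm:count} shows that positive semi-definiteness forces such a factor until the count reaches a power of the size of the full grid.

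The constants in~\eqref{eq:main} remain undetermined. The lower bound concerns the worst-case uniform error and the number of frequencies. It does not exclude faster rates for structured families of kernels, for average-case errors, or for low-rank features that are not sparse in frequency.

\appendix

\section{Error Analysis}\label{app:error}
Throughout, $T_n$ denotes the Chebyshev polynomial of degree $n$.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $P(t)=t+T_{2\ell}(1-2t)/(8\ell^2)$, so that $|P(t)-t|\le1/(8\ell^2)$ on $[0,1]$. For all real $y$,
\begin{align*}
T_{2\ell}(y)\ge1+4\ell^2(y-1).
\end{align*}
This follows from $|T_{2\ell}'|\le T_{2\ell}'(1)=4\ell^2$ on $[-1,1]$, from convexity for $y\ge1$, and from $T_{2\ell}(y)\ge1$ for $y\le-1$. Hence $P\ge1/(8\ell^2)$ on $\R$. Its roots therefore form conjugate pairs $z_j,\overline{z_j}$, and its leading coefficient $a$ is positive. The polynomial $q(t)=\sqrt a\prod_{j=1}^\ell(t-z_j)$ satisfies $|q|^2=P$ on $\R$. By Jensen's formula,
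\begin{align*}
A^2\le a\prod_j(1+|z_j|)^2\le4^\ell a\prod_j\max\{1,|z_j|\}^2\le4^\ell\max_{|t|=1}|P(t)|.
\end{align*}
All roots of $T_{2\ell}(1-2t)$ are positive, so its largest modulus on the unit circle is $T_{2\ell}(3)\le(3+2\sqrt2)^{2\ell}\le36^\ell$. Thus $\max_{|t|=1}|P|\le1+36^\ell/8\le36^\ell$ and $A^2\le144^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
\emph{(i)} The part of~\eqref{eq:kernel} outside $\mathcal I$ has modulus at most $\tau$, and
\begin{align*}
\hat k_p(x,x')=\iint_{\mathcal I}e_p(\omega,x)\overline{e_p(\omega',x')}\,\dd\mu.
\end{align*}
For $x\in\mathcal X$ we have $|\ee^{\ii\Delta\omega x_l}-1|\le|\Delta\omega x_l|\le R\Delta\omega<1$. The untruncated series in~\eqref{eq:newton} therefore converges absolutely to $\ee^{\ii\omega\cdot x}$. For $0\le\theta<1$ and $0\le t<1$, the signs of the binomial coefficients alternate, which gives $\sum_{n\ge1}|\binom\theta n|t^n=1-(1-t)^\theta\le1$. Hence $\sum_{n\ge0}|\binom\theta n|\le2$. Since the term $\beta=0$ is never omitted,
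\begin{align*}
|e_p(\omega,x)-\ee^{\ii\omega\cdot x}|\le(R\Delta\omega)^p\sum_{\beta\ne0}\prod_l\biggl|\binom{\theta_l}{\beta_l}\biggr|\le\gamma.
\end{align*}
The two integrands thus differ by at most $2\gamma+\gamma^2$ on $\mathcal I$. For $p=1$, they are exponentials whose phases differ by at most $(\lVert x\rVert_1+\lVert x'\rVert_1)\Delta\omega$. Integration against $|\mu|$ gives both bounds.

\emph{(ii)} By~\eqref{eq:order1}, it suffices to bound $\lVert\hat k_{\mathrm{rw}}-\hat k_1\rVert_{\mathcal X}$ by the subsampling term. Let $\bs D=\operatorname{diag}(\nu_j)$ and $\bs G=\bs D^{-1/2}\bs S_1\bs D^{-1/2}$. The matrix $\bs G$ is positive semi-definite and similar to $\bs S_1\bs D^{-1}$, whose absolute column sums equal one. Its spectrum therefore lies in $[0,1]$.

Let $\bs\alpha(x)$ be the row vector of the exponentials $\ee^{\ii\omega_j\cdot x}$ at the retained nodes. Summing~\eqref{eq:walk} over all paths gives
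\begin{align*}
h_j(x)\coloneqq\mathrm E[Y(x)\mid j_0=j]=\bigl[\bs\alpha(x)q(\bs S_1\bs D^{-1})\bigr]_j=\bigl[\bs\alpha(x)\bs D^{1/2}q(\bs G)\bs D^{-1/2}\bigr]_j.
\end{align*}
Consequently,
\begin{align*}
\sum_j\nu_jh_j(x)\overline{h_j(x')}-\hat k_1(x,x')
=\bs\alpha(x)\bs D^{1/2}\bigl(q(\bs G)q(\bs G)^\dag-\bs G\bigr)\bs D^{1/2}\bs\alpha(x')^\dag.
\end{align*}
Since $\lVert\bs\alpha(x)\bs D^{1/2}\rVert_2^2=c_0$, the spectral theorem and Lemma~\ref{lem:poly} bound this by $c_0/(8\ell^2)$.

Put $X_a(x,x')=\varphi_a(x)\overline{\varphi_a(x')}$. Given the starting node $j$, its mean is $h_j(x)\overline{h_j(x')}$ plus $1/b$ times the conditional covariance of $Y(x)$ and $Y(x')$. That covariance has modulus at most $A^2$. Hence
\begin{align}\label{eq:bias}
\lVert\mathrm E\hat k_{\mathrm{rw}}-\hat k_1\rVert_{\mathcal X}\le c_0\Bigl(\frac1{8\ell^2}+\frac{A^2}b\Bigr).
\end{align}

It remains to bound $\Xi=r^{-1}\sum_a(X_a-\mathrm EX_a)$. As $|X_a|\le A^2$, Hoeffding's inequality for the real and imaginary parts gives, at each fixed $(x,x')$,
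\begin{align*}
\mathrm P\bigl(|\Xi|>2A^2\sqrt{\Lambda/r}\bigr)\le4\ee^{-\Lambda}.
\end{align*}
Each $X_a$ is an exponential sum with frequencies in $[-\Omega,\Omega]^{2d}$ and absolute coefficient sum at most $A^2$. Thus $\Xi$ is Lipschitz with constant $4d\Omega A^2$ in the maximum norm. The set $\mathcal X^2$ has a net of radius $1/(4d\Omega\sqrt r)$ with at most $(1+4dB\sqrt r)^{2d}$ points. By a union bound, with probability at least $1-\delta$,
\begin{align*}
\lVert\Xi\rVert_{\mathcal X}\le2A^2\sqrt{\Lambda/r}+A^2/\sqrt r\le3A^2\sqrt{\Lambda/r}.
\end{align*}
Together with~\eqref{eq:bias}, $c_0\le c$, and $A^2\le144^\ell$, this proves the claim.

\emph{(iii)} In part~(i), $\gamma\to0$ as $p\to\infty$ independently of $m$, and $\tau\to0$ as $m\to\infty$ independently of $p$.
\end{proof}

\section{Sums of Squares of Exponential Sums}\label{app:sos}
The variance $\hat k(x,x)$ of~\eqref{eq:features} is a sum of squared moduli of exponential sums. This appendix exhibits a simple nonnegative function that is hard to approximate in this way.

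Let $n=4D+1$ with an integer $D\ge1$, and let $N=3n$. Define a polynomial in the $N$ variables $s,u,v\in\R^n$ by
\begin{align}\label{eq:F}
F(s,u,v)=n-1+\sum_{i\ne j}z_iz_j,\qquad z_i=\frac{1+s_i}2\,u_i+\frac{1-s_i}2\,v_i.
\end{align}
On the cube $\{\pm1\}^N$, the sign $s_i$ selects $u_i$ or $v_i$ as $z_i$. There $F=(\sum_iz_i)^2-1\in[0,n^2-1]$, because $n$ is odd. Since $F$ is multilinear, it is nonnegative on all of $[-1,1]^N$. It has degree four and absolute coefficient sum at most $4n^2$.

An \emph{$M$-term exponential sum} is a function $g(y)=\sum_{j=1}^Mb_j\ee^{\ii\xi_j\cdot y}$ with $b_j\in\mathbb C$ and $\xi_j\in\R^N$. For $y\in\Z^N$, we write $(-1)^y$ for the vector with entries $(-1)^{y_i}$.

\begin{proposition}\label{prop:sos}
There is an absolute integer $L$ with the following property. If $g_1,\ldots,g_M$ are $M$-term exponential sums and
\begin{align*}
\Bigl|\sum_{a=1}^M|g_a(y)|^2-F\bigl((-1)^y\bigr)\Bigr|\le\frac1{10}\qquad\text{for all }y\in\mathcal Y\coloneqq\{-L,\ldots,L\}^N,
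\end{align*}
then $M\ge2^{n/16}/(4n)$.
\end{proposition}

For a function $g$ on a finite abelian group, let $\wn g$ be the sum of the moduli of the coefficients in its expansion in characters. This norm is submultiplicative. The first lemma separates $F$ from squares of functions of moderate norm. The second produces such functions from exponential sums, however large their coefficients are.

We use the following theorem of Blekherman \citep[Th.~2.4 of the arXiv version, proved in its App.~B]{lee.2016}. If $h$ is a real polynomial of degree at most $D\le n/2$, then the mean of $h^2$ over the points of $\{0,1\}^n$ of Hamming weight $w$ equals
\begin{align*}
\sum_{j=0}^DP_j(w)\prod_{i=0}^{j-1}(w-i)(n-w-i),
\end{align*}
where each $P_j$ is a sum of squares of real polynomials of degree at most $D-j$. In particular, this mean is a polynomial in $w$ of degree at most $2D$ that is nonnegative at $w=n/2$. This last fact goes back to \citet{grigoriev.2001}.

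\begin{lemma}\label{lem:functional}
There is a linear functional $\mathcal L$ on the real functions on $\{\pm1\}^N$ such that
\begin{align*}
\mathcal L(F)=-1,\qquad|\mathcal L(G)|\le5\max|G|,\qquad\mathcal L(|g|^2)\ge-5\cdot2^{-D}\wn g^2
\end{align*}
for every real function $G$ and every complex function $g$.
\end{lemma}

\begin{proof}
We first construct a functional on $\{\pm1\}^n$. Consider the nodes $t=n-2j$ for $0\le j\le n$, and let $\lambda_t$ be their Lagrange weights for evaluation at zero. Then
\begin{align*}
|\lambda_t|=\frac{(n!!)^2}{|t|\,2^nj!\,(n-j)!}\le\frac{(n!!)^2}{|t|\,(n-1)!!\,(n+1)!!}
=\frac1{|t|}\cdot\frac n{n+1}\prod_{i=1}^{(n-1)/2}\frac{4i^2-1}{4i^2}\le\frac1{|t|}.
\end{align*}
The polynomial $\eta(t)=(-1)^DnT_{2D+1}(t/n)/((2D+1)t)$ has degree $2D$. It satisfies $\eta(0)=1$, and $|\eta(t)|\le2/|t|$ at the nodes. For a real function $h$ on $\{\pm1\}^n$, let $h^{\mathrm{av}}(t)$ be its mean on the slice $\sum_iz_i=t$, and put
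\begin{align*}
\mathcal L_0(h)=\sum_t\lambda_t\,\eta(t)\,h^{\mathrm{av}}(t).
\end{align*}
Since $2\sum_{t\text{ odd}}t^{-2}=\pi^2/2<5$, we have $|\mathcal L_0(h)|\le5\max|h|$. If $h^{\mathrm{av}}$ is a polynomial of degree at most $2D$, then $\eta h^{\mathrm{av}}$ has degree less than $n$, so $\mathcal L_0(h)=h^{\mathrm{av}}(0)$. It follows that $\mathcal L_0((\sum_iz_i)^2-1)=-1$. It also follows that $\mathcal L_0(|h|^2)\ge0$ for every complex polynomial $h$ of degree at most $D$, by Blekherman's theorem applied to the real and imaginary parts with $t=n-2w$.

For $G$ on $\{\pm1\}^N$, let $(\Pi G)(z)$ be its mean over $s$ and over the $n$ unselected variables, with the selected variables set to $z$. Define $\mathcal L(G)=\mathcal L_0(\Pi G)$. The first two assertions are immediate.

For the third, expand $g=\sum_\chi b_\chi\chi$ in multilinear monomials, keeping only the nonzero coefficients. Call two monomials \emph{far} if they differ in more than $D$ of the variables $u_i,v_i$. Fix $s$, and group the monomials into classes $\Gamma$ according to the unselected variables they contain. By Parseval's identity, the mean of $|g|^2$ over the unselected variables is
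\begin{align*}
\sum_\Gamma|g_\Gamma(z)|^2,\qquad g_\Gamma(z)=\sum_{\chi\in\Gamma}\pm b_\chi\,\chi^{\mathrm{sel}}(z).
\end{align*}
Here $\chi^{\mathrm{sel}}$ is the factor of $\chi$ in the selected variables, and the sign is the value of its factor in $s$.

Put $m_\Gamma=\sum_{\chi\in\Gamma}|b_\chi|$. Given $\chi_0\in\Gamma$, let $h$ be obtained from $g_\Gamma$ by deleting the monomials far from $\chi_0$. On the cube, $\chi_0^{\mathrm{sel}}h$ has degree at most $D$ and the same modulus as $h$, so $\mathcal L_0(|h|^2)\ge0$. Moreover, $\bigl||g_\Gamma|^2-|h|^2\bigr|\le2m_\Gamma|g_\Gamma-h|$. Therefore
\begin{align*}
\mathcal L_0(|g_\Gamma|^2)\ge-10\,m_\Gamma\sum_{\chi\in\Gamma\text{ far from }\chi_0}|b_\chi|.
\end{align*}
Average this over $\chi_0$ with weights $|b_{\chi_0}|/m_\Gamma$, sum over $\Gamma$, and average over $s$. The result is
\begin{align*}
\mathcal L(|g|^2)\ge-10\sum_{(\chi,\chi_0)\text{ far}}|b_\chi||b_{\chi_0}|\;\mathrm P_s(\chi\text{ and }\chi_0\text{ lie in the same class}).
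\end{align*}
Two monomials lie in the same class only if every variable $u_i$ or $v_i$ in which they differ is selected. This is impossible if they differ in both $u_i$ and $v_i$ for some $i$. Otherwise, for a far pair, it prescribes at least $D+1$ independent signs. The probability is thus at most $2^{-D-1}$, which proves the third assertion.
\end{proof}

In the next lemma, integrals over $\mathbb T=\R/2\pi\Z$ and $\mathbb T^N$ use the uniform probability measure, and $\widehat v(\theta)=\sum_yv(y)\ee^{-\ii\theta\cdot y}$.

\begin{lemma}\label{lem:fold}
There are absolute integers $J$ and $L\ge2J$ with the following property. For an $M$-term exponential sum $g$ and $\theta\in\mathbb T^N$, define a function on $\{\pm1\}^N$ by
\begin{align*}
g_\theta(\zeta)=J^{-N/2}\sum_{y\in\mathcal Y_\zeta}g(y)\ee^{-\ii\theta\cdot y},\qquad
\mathcal Y_\zeta=\bigl\{y\in\{0,\ldots,2J-1\}^N:(-1)^y=\zeta\bigr\}.
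\end{align*}
Then $\int|g_\theta(\zeta)|^2\,\dd\theta$ is the mean of $|g|^2$ over $\mathcal Y_\zeta$, and
\begin{align*}
\int\wn{g_\theta}^2\,\dd\theta\le2^{N/24}M\max_{\mathcal Y}|g|^2.
\end{align*}
\end{lemma}

\begin{proof}
The first assertion is Parseval's identity, since $|\mathcal Y_\zeta|=J^N$. We prove the second in three steps.

\emph{Choice of windows.} For a finitely supported function $v$ on $\Z$, put
\begin{align*}
U_v(\theta)=\tfrac12\bigl(|\widehat v(\theta)|+|\widehat v(\theta+\pi)|\bigr),\qquad\kappa(v)=\int_{\mathbb T}U_v^2.
\end{align*}
Let $v_0$ equal $J^{-1/2}$ on $\{0,\ldots,2J-1\}$ and zero elsewhere. Then $\int|\widehat v_0|^2=2$ and $|\widehat v_0(\theta)|\le J^{-1/2}/|\sin(\theta/2)|$. At every $\theta$, one of $|\widehat v_0(\theta)|$ and $|\widehat v_0(\theta+\pi)|$ is therefore at most $\sqrt{2/J}$. Hence
\begin{align*}
\kappa(v_0)=1+\frac12\int|\widehat v_0(\theta)\,\widehat v_0(\theta+\pi)|\,\dd\theta\le1+\sqrt{2/J}\int|\widehat v_0|\le1+\frac2{\sqrt J}.
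\end{align*}
Take $J=10^4$, so that $\kappa(v_0)\le1.02<2^{1/24}$. For $L\ge2J$, let $w(y)=\max\{0,1-|y|/(L+1)\}$, and let $v=v_0/w$ on the support of $v_0$ and zero elsewhere. As $L\to\infty$, we have $v\to v_0$ on a fixed finite set. We can thus fix $L$ with $\kappa(v)\le2^{1/24}$. Put $V(y)=\prod_iv(y_i)$, $W(y)=\prod_iw(y_i)$, and $U(\theta)=\prod_iU_v(\theta_i)$.

\emph{The rank bound.} Let $\bs X=[g(y-y')]$, with $y,y'\in\{0,\ldots,L\}^N$. This matrix has order $P=(L+1)^N$, rank at most $M$, and Frobenius norm at most $P\max_{\mathcal Y}|g|$. The sum of its singular values is therefore at most $\sqrt MP\max_{\mathcal Y}|g|$. Each $t\in\Z^N$ occurs as a difference $y-y'$ exactly $PW(t)$ times, so
\begin{align*}
\psi(\theta)\coloneqq\widehat{Wg}(\theta)=\frac1P\sum_{y,y'}X_{yy'}\,\ee^{-\ii\theta\cdot(y-y')}.
\end{align*}
Insert the singular value decomposition of $\bs X$. Each pair of unit singular vectors contributes a product of two trigonometric polynomials of $L^2$ norm one. By the Cauchy--Schwarz inequality,
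\begin{align*}
\int|\psi|\le\sqrt M\max_{\mathcal Y}|g|.
\end{align*}

\emph{Folding.} The product $VW$ equals $J^{-N/2}$ on $\{0,\ldots,2J-1\}^N$ and vanishes elsewhere. For $a\in\{0,1\}^N$, the coefficient of $\prod_i\zeta_i^{a_i}$ in $g_\theta$ is thus
\begin{align*}
2^{-N}\,\widehat{VWg}(\theta+\pi a)=2^{-N}(\widehat V*\psi)(\theta+\pi a).
\end{align*}
Summing the moduli over $a$ gives $\wn{g_\theta}\le(U*|\psi|)(\theta)$. Young's inequality now yields $\int\wn{g_\theta}^2\,\dd\theta\le\kappa(v)^N(\int|\psi|)^2$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
Take $L$ from Lemma~\ref{lem:fold}, and put $G=\sum_a\int|(g_a)_\theta|^2\,\dd\theta$. Then $G(\zeta)$ is the mean of $\sum_a|g_a|^2$ over $\mathcal Y_\zeta\subset\mathcal Y$, so $|G-F|\le1/10$ on the cube. The hypothesis also gives $|g_a|^2\le n^2$ on $\mathcal Y$. Lemmas~\ref{lem:functional} and~\ref{lem:fold} imply
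\begin{align*}
-\frac12\ge\mathcal L(G)\ge-5\cdot2^{-D}\sum_a\int\wn{(g_a)_\theta}^2\,\dd\theta\ge-5\cdot2^{-D}\,2^{n/8}M^2n^2.
\end{align*}
Since $D=(n-1)/4$ and $10\cdot2^{1/4}<16$, we obtain $M^2\ge2^{n/8}/(16n^2)$.
\end{proof}

\section{The Number of Frequencies}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Write $H=d\log B$ and $B_\eps=d^{-1}\log(1/\eps)$. We take $B_0$ and $1/\eps_0$ to be sufficiently large absolute constants.

\emph{Upper bounds.} In Theorem~\ref{thm:error}(i), take $m=\lceil2B\rceil$ and $p=d+\lceil\log_2(3/\eps)\rceil$. Then $R\Delta\omega\le1/2$ and $\gamma\le\eps/3$, so the error is at most $\eps$. By~\eqref{eq:nodes}, $\log M^*\lesssim d\log(B+B_\eps)$.

In Theorem~\ref{thm:error}(ii), take $\delta=1/2$, $m\ge8dB/\eps$, and
\begin{align*}
\ell=\lceil(2\eps)^{-1/2}\rceil,\qquad b=\lceil4\cdot144^\ell/\eps\rceil,\qquad r=\lceil C_1b^2d\log(bdB)\rceil.
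\end{align*}
Here $\Lambda\lesssim d\log(C_1bdB)$, so $r\ge9b^2\Lambda$ for a large absolute constant $C_1$. Each of the four nonzero error terms is then at most $\eps/4$. Hence
\begin{align*}
M^*\le rb\le\exp(\mathcal O(\eps^{-1/2}))\,d\log(dB).
\end{align*}
Since $d\log(dB)\le H^2$, this gives $\log M^*\lesssim\eps^{-1/2}+\log H$.

\emph{Encoding signs in the domain.} For the lower bounds, rescale so that $\Omega=4$ and $R=B/4$. With $L$ from Proposition~\ref{prop:sos}, put
\begin{align*}
K=4L+2,\qquad t=\lfloor\log_KR\rfloor,\qquad Q=K^t,\qquad N_0=dt\asymp H.
\end{align*}
Fix a smooth $2$-periodic function $\sigma\colon\R\to[-1,1]$ that equals $(-1)^y$ within distance $1/4$ of each integer $y$. Let $A_\sigma\ge1$ be the absolute sum of its Fourier coefficients, which is an absolute constant.

For $N\le N_0$, choose distinct pairs $(j_i,l_i)\in\{1,\ldots,d\}\times\{0,\ldots,t-1\}$, $1\le i\le N$. With the coordinate vectors $e_j$, define
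\begin{align*}
\sigma_i(x)=\sigma(x_{j_i}/K^{l_i})\quad(x\in\Z^d),\qquad x(y)=\sum_{i=1}^Ny_iK^{l_i}e_{j_i}\quad(y\in\Z^N).
\end{align*}
Because $Q/K^{l_i}$ is even, each Fourier mode of $\sigma$ gives a character of $\mathbb G=(\Z/Q\Z)^d$. Thus $\sigma_i$ is a function on $\mathbb G$ with $\wn{\sigma_i}\le A_\sigma$. For $y\in\{-L,\ldots,L\}^N$, we have
\begin{align}\label{eq:encode}
x(y)\in\mathcal X,\qquad\sigma_i(x(y))=(-1)^{y_i}.
\end{align}
Indeed, $\lVert x(y)\rVert_\infty\le LQ/(K-1)\le R$. In $x(y)_{j_i}/K^{l_i}$, the higher digits contribute an even integer, and the lower digits contribute at most $L/(K-1)<1/4$ in modulus. We write the characters of $\mathbb G$ as $\ee^{\ii\xi_a\cdot x}$ for $a\in\mathbb G$, where $\xi_a\in[-\pi,\pi)^d$ is congruent to $2\pi a/Q$ modulo $2\pi$.

\emph{First lower bound.} Let $n\equiv1\pmod4$ be the largest such integer with $3n\le N_0$ and $40A_\sigma^4n^2\eps\le1$. By the choice of $B_0$ and $\eps_0$, it exceeds any prescribed absolute constant, and $n\asymp\min\{\eps^{-1/2},H\}$. Take $N=3n$ and $\Phi=F(\sigma_1,\ldots,\sigma_N)$, with $F$ from~\eqref{eq:F}. Then $\Phi\ge0$ on $\mathbb G$, and $\wn\Phi\le Z\coloneqq4A_\sigma^4n^2$. Write $\Phi(x)=\sum_a\Phi_a\ee^{\ii\xi_a\cdot x}$ on $\mathbb G$, and define on $\R^d$ the kernel
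\begin{align*}
k(x,x')=\frac1{ZQ^d}\sum_{a,a'\in\mathbb G}\Phi_{a-a'}\,\ee^{\ii(\xi_a\cdot x-\xi_{a'}\cdot x')}.
\end{align*}
The matrix $[\Phi_{a-a'}]$ is positive semi-definite, because its eigenvalues are the values of $\Phi$. The total variation of the spectral measure is $\wn\Phi/Z\le1$, so $k\in\mathcal K$. For $x\in\Z^d$, we have $k(x,x)=\Phi(x)/Z$.

Suppose that~\eqref{eq:features} approximates $k$ within $\eps\le1/(10Z)$. Since $x(y)$ is linear in $y$, the $M$ entries of $\sqrt Z\,\bs\alpha(x(y))\bs C$ are $M$-term exponential sums in $y$. By~\eqref{eq:encode}, they satisfy the hypothesis of Proposition~\ref{prop:sos}. Hence $M\ge2^{n/16}/(4n)$, and
\begin{align}\label{eq:low1}
\log M^*\gtrsim\min\{\eps^{-1/2},H\}.
\end{align}

\emph{Second lower bound.} Take $N=N_0$. Extend each $\sigma_i$ from $\Z^d$ to $\R^d$ through its expansion in the exponentials $\ee^{\ii\xi_a\cdot x}$, and call the extension $\tilde\sigma_i$. Then
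\begin{align*}
k(x,x')=\frac1{NA_\sigma^2}\sum_{i=1}^N\tilde\sigma_i(x)\overline{\tilde\sigma_i(x')}
\end{align*}
belongs to $\mathcal K$. For $y,y'\in\{0,1\}^N$ and $\zeta=(-1)^y$, $\zeta'=(-1)^{y'}$, we have $A_\sigma^2k(x(y),x(y'))=\zeta\cdot\zeta'/N$. By Hoeffding's inequality and a greedy choice, there are at least $\ee^{N/8}$ sign vectors with pairwise inner products at most $N/2$.

Suppose that~\eqref{eq:features} approximates $k$ within $\eps\le1/(8A_\sigma^2)$. The corresponding vectors $A_\sigma\bs\alpha(x(y))\bs C\in\mathbb C^M$ have squared norms at most $9/8$ and pairwise squared distances at least $2-1-4/8=1/2$. Comparing volumes in $\R^{2M}$ shows that there are at most $4^{2M}$ such vectors. Thus $M\ge N_0/(8\log16)$, and
\begin{align}\label{eq:low2}
\log M^*\gtrsim\log H.
\end{align}

\emph{Third lower bound.} Suppose that $B_\eps\ge B$, and let $h=\lfloor\sqrt{B_\eps}/3\rfloor$. Then $4h\log(2h)\le8h^2\le B_\eps$, so $\eps\le(2h)^{-4hd}$. The kernel
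\begin{align*}
k(x,x')=\prod_{j=1}^d\frac1h\sum_{a=0}^{h-1}\ee^{\ii a(x_j-x_j')/h}
\end{align*}
belongs to $\mathcal K$. Its matrix on the points $\{0,1/h,\ldots,(h-1)/h\}^d\subset\mathcal X$ is $(h^{-1}\bs V\bs V^\dag)^{\otimes d}$, where $\bs V$ is the Vandermonde matrix with nodes $\ee^{\ii a/h^2}$, $0\le a<h$. These nodes are at least $1/(2h^2)$ apart. Each column of $\bs V^{-1}$ is the coefficient vector of a Lagrange polynomial and therefore has absolute sum at most $(4h^2)^{h-1}$. It follows that
\begin{align*}
\lambda_{\min}(h^{-1}\bs V\bs V^\dag)\ge h^{-2}(2h)^{4-4h}>h\,(2h)^{-4h}.
\end{align*}
The smallest eigenvalue of the kernel matrix thus exceeds $h^d\eps$, which bounds the operator norm of any entrywise perturbation of size $\eps$. Every approximation within $\eps$ has rank at least $h^d$, so
\begin{align}\label{eq:low3}
\log M^*\gtrsim d\log B_\eps\qquad\text{if }B_\eps\ge B.
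\end{align}

\emph{Combining the bounds.} If $\eps^{-1/2}\le H$, then~\eqref{eq:low1} and~\eqref{eq:low2} give $\log M^*\gtrsim\eps^{-1/2}+\log H$. Otherwise,~\eqref{eq:low1} and~\eqref{eq:low3} give $\log M^*\gtrsim d\log\max\{B,B_\eps\}\gtrsim d\log(B+B_\eps)$. This proves~\eqref{eq:main}.

\emph{Real kernels with smooth densities.} Each of the three kernels can be replaced by its real part, which is again in $\mathcal K$. This leaves the values used in the first two arguments unchanged and does not decrease the smallest eigenvalue in the third. The resulting spectral measures are supported in $[-\pi,\pi]^{2d}$.

Convolve each of them with $f\otimes f$, where $f$ is a smooth even probability density supported near the origin of $\R^d$. This multiplies the kernel by $\phi(x)\phi(x')$, where $\phi(x)=\int\ee^{\ii\omega\cdot x}f(\omega)\,\dd\omega$ is real. If the support of $f$ is small enough, the new kernel lies in $\mathcal K$, is real, has a smooth compactly supported density, and differs from the old one by at most $\eps$ on $\mathcal X^2$. The lower bounds at accuracy $2\eps$ for the old kernels therefore hold at accuracy $\eps$ for the new ones. Replacing $\eps$ by $2\eps$ changes the right-hand side of~\eqref{eq:main} by a bounded factor, so halving $\eps_0$ completes the proof.
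\end{proof}

\end{document}
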